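\documentclass[fleqn,a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\prend{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1][]{\noindent{\bf Proof#1}\ \ }
\newcommand{\FB}{{\sf FB}}
\newcommand{\FIFO}{{\sf FIFO}}
\newcommand{\SRPT}{{\sf SRPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Attainable sojourn-time decay rates in the M/G/1 queue with unknown light-tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable M/G/1 queue whose service times have an exponential moment. Under the Foreground-Background (\FB) discipline, the sojourn time of a customer with service time $\tau$ has a known decay rate $c(\tau)$. We determine which non-increasing functions of $\tau$ can be guaranteed as decay rates by a blind discipline, that is, one that may know the model but does not see the service times. The answer is a family of linear inequalities for the reciprocal rates. Exactly one such function $d^*$ turns them all into equalities, and $c<d^*<4c$. Hence \FB\ can be strictly improved for all service times at once. We also prove that a blind discipline that is nowhere worse than \FB\ improves its decay rates by at most a factor $28+16\sqrt3$. Both constants are sharp in heavy traffic.
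\end{abstract}

\section{Introduction}
A service discipline decides which customers run the risk of a very long sojourn time. In this paper we find out how that risk can be divided over small and large customers in the M/G/1 queue when the server cannot tell them apart on arrival. The result is then used to measure how much is lost by the Foreground-Background (\FB) discipline.

The {\em age} of a customer is the service he has obtained so far, and \FB\ shares the server equally among the customers of lowest age. Like \FIFO, it is {\em blind}: it learns a service time only when the customer leaves. Let $\lambda$ be the arrival rate and $B$ the generic service time, with distribution function $F$ and right endpoint $x_F\le\infty$. We assume throughout that $\rho=\lambda EB<1$ and that $B$ has an exponential moment. All disciplines are work-conserving and start afresh in every busy period. They may depend on $\lambda$ and $F$.

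Let $L$ be the length of a busy period, $V$ the stationary sojourn time, and $V(\tau)$ the stationary sojourn time of a customer with service time $\tau$. Under a blind discipline $V(\tau)$ is also the time a larger customer needs to reach age $\tau$. It is therefore meaningful for every $\tau\in(0,x_F)$, also outside the support of $F$, and `all $\tau$' always refers to this interval. The {\em decay rate} of a random variable $X$ is taken to be the lower limit
\[ dr(X)=\liminf_{x\to\infty}\,-\frac1x\log P(X>x).\]
Two rates are attached to the queue with truncated service times $B\wedge\tau$. Put
\[ h_\tau(\eta)=\eta-\lambda\big(Ee^{\eta(B\wedge\tau)}-1\big),\qquad c(\tau)=\max_{\eta\ge0}h_\tau(\eta),\]
and let $\theta(\tau)$ be the positive zero of $h_\tau$. Then $c(\tau)$ is the decay rate of the busy period of that queue, and $\theta(\tau)$ is the decay rate of its workload.

Mandjes and Nuyens \cite{MN} proved that under \FB
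\[ dr(V(\tau))=c(\tau),\qquad dr(V)=dr(L),\]
and that no discipline has a smaller value of $dr(V)$. Nuyens, Wierman and Zwart \cite{NWZ} extended both formulas to renewal arrivals. The largest value of $dr(V)$ is reached by \FIFO, see Stolyar and Ramanan \cite{SR}. Nuyens and Zwart \cite{NZ} compared $dr(V(\tau))$ under \SRPT\ and \FIFO. For disciplines whose priorities depend on age only, Scully and van Kreveld \cite{SK} determined when $dr(V)$ is maximal, minimal or in between. The constant in front of the optimal exponential tail of $V$ was optimised by Yu and Scully \cite{YS} and, for unknown service times, by Harlev, Yu and Scully \cite{HYS}.

These results leave room for an obvious defence of \FB. The rate $dr(V)$ is set by the largest customers, while \FB\ is designed for the small ones, so its poor tail could be the price of protecting them. Is that price necessary, or can a blind discipline beat $c(\tau)$ for all $\tau$ at once? More generally, call a non-increasing function $d:(0,x_F)\to(0,\infty)$ {\em attainable} if some blind discipline satisfies $dr(V(\tau))\ge d(\tau)$ for all $\tau$. Monotonicity is a natural requirement, since $dr(V(\tau))$ itself is non-increasing. Our main theorem describes the attainable functions.

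\begin{theorem}\label{region}
A non-increasing function $d:(0,x_F)\to(0,\infty)$ is attainable if and only if
\begin{equation}\label{law}
\lambda\,\theta(\tau)\int_0^\tau e^{\theta(\tau)v}\,\frac{1-F(v)}{d(v)}\,dv\ \ge\ 1\qquad\text{for all }\tau.
\end{equation}
In that case the discipline can be chosen such that also $dr(V)\ge\inf_\tau d(\tau)$.
\end{theorem}

The function $\lambda e^{\theta(\tau)v}(1-F(v))$ is a probability density on $(0,\tau)$. So (\ref{law}) says that a weighted harmonic mean of the rates promised to the customers below $\tau$ may not exceed $\theta(\tau)$. It turns out that \FB\ leaves slack in every one of these inequalities, and that all the slack can be removed simultaneously. Write $\rho(\tau)=\lambda E(B\wedge\tau)$.

\begin{theorem}\label{four}
There is exactly one positive non-increasing function $d^*$ for which (\ref{law}) is an equality for all $\tau$. Some blind discipline has $dr(V(\tau))=d^*(\tau)$ for all $\tau$ and $dr(V)>dr(L)$, and no attainable $d\ne d^*$ satisfies $d\ge d^*$. Moreover,
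\begin{equation}\label{sandwich}
c(\tau)<d^*(\tau)<4c(\tau)\qquad\text{for all }\tau.
\end{equation}
If $F$ is fixed while $\lambda$ and $\tau$ vary, then $d^*(\tau)/c(\tau)$ tends to $1$ as $\rho(\tau)\to0$, and to $4$ as $\rho(\tau)\to1$.
\end{theorem}

The slack may also be saved up for the large customers. The gain is then still bounded by a constant that depends on neither $F$ nor the load.

\begin{theorem}\label{noharm}
Let $\kappa_0=28+16\sqrt3\approx55.7$. If a blind discipline satisfies $dr(V(\tau))\ge c(\tau)$ for all $\tau$, then
\[ dr(V(\tau))\le\kappa_0\,c(\tau)\quad\text{for all }\tau,\qquad dr(V)\le\kappa_0\,dr(L).\]
Conversely, fix $F$ and $\kappa<\kappa_0$. For all $\rho$ close enough to $1$ there is a blind discipline with $dr(V(\tau))\ge c(\tau)$ for all $\tau$ and $dr(V)\ge\kappa\,dr(L)$.
\end{theorem}

The work closest to Theorem \ref{region} is that of Stolyar and Ramanan \cite{SR}. For finitely many independent input flows, each with its own weight, they show that serving the largest weighted delay first maximises the smallest weighted decay rate, and they express the optimum as a finite-dimensional variational problem. Stolyar \cite{St} extended the optimality to networks with fixed routes. Our discipline is a version of that rule, which goes back to Kleinrock \cite{K64}, with a weight that changes with the age of the customer. The flows are thus replaced by a continuum of ages. These are strongly dependent, because a burst of young customers returns later as a burst of older ones, and their weights may be unbounded. The treatment of these two features, the linear form of (\ref{law}), and Theorems \ref{four} and \ref{noharm} are to our knowledge new. Linear descriptions of this kind are classical for {\em mean} sojourn times, see Kleinrock \cite[Chapter 4]{K76} and Coffman and Mitrani \cite{CM}.

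Section \ref{prel} fixes the model and shows that every attainable function obeys (\ref{law}). In Section \ref{pr1} we construct the discipline and complete the proof of Theorem \ref{region}. Theorems \ref{four} and \ref{noharm} are derived from it in Section \ref{pr2}. Section \ref{disc} contains some consequences and open points.

\section{Preliminaries}\label{prel}
The following assumption is in force in all statements.
\begin{assumption}
The service times are positive, $\rho=\lambda EB<1$, and $Ee^{\gamma B}<\infty$ for some $\gamma>0$.
\end{assumption}
A blind discipline may preempt and may share the server. Its decisions are based on the arrivals, departures and service so far in the current busy period, and possibly on independent randomisation. The same rule is used in every busy period.

Formally, $V(\tau)$ is the sojourn time that a typical customer would have if his service time were replaced by $\tau$, all else being equal. It is independent of his actual service time $B$, and $V=V(B)$. A blind discipline treats all service times of at least $\tau$ alike until age $\tau$ is reached. Hence $V(\tau)$ is non-decreasing in $\tau$, and on $\{B\ge\tau\}$ it is the time needed to reach age $\tau$. In particular $P(V>x)\ge P(B\ge\tau)P(V(\tau)>x)$, so that
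\begin{equation}\label{VVt}
dr(V)\le dr(V(\tau))\qquad\text{for all }\tau.
\end{equation}

We write $\rho(dv)=\lambda(1-F(v))\,dv$. Integration by parts gives
\begin{equation}\label{hrho}
h_\tau(\eta)=\eta\Big(1-\int_0^\tau e^{\eta v}\rho(dv)\Big),\qquad\int_0^\tau e^{\theta(\tau)v}\rho(dv)=1.
\end{equation}
It follows that $\theta(\tau)$ and $c(\tau)$ are continuous and strictly decreasing on $(0,x_F)$, and tend to infinity as $\tau\downarrow0$. Let $h(\eta)=\eta-\lambda(Ee^{\eta B}-1)$. Then
\begin{equation}\label{drL}
dr(L)=\sup_{\eta\ge0}h(\eta)=\lim_{\tau\uparrow x_F}c(\tau)>0.
\end{equation}
For the first equality see \cite{MN} and, in this generality, \cite[Proposition 2.2]{NZ}. The second holds because $h_\tau\downarrow h$ and the sets $\{\eta\ge0:h_\tau(\eta)\ge\inf c\}$ are nested, compact and non-empty.

In heavy traffic both rates have a simple form. Put $\sigma^2=EB^2/EB$.

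\begin{lemma}\label{heavy}
Fix $F$, let $\lambda<1/EB$ and $\tau$ vary, and put $\delta=1-\rho(\tau)$. Then $c(\tau)\to0$ if and only if $\delta\to0$, and in that case
\[ \theta(\tau)\sim\frac{2\delta}{\sigma^2},\qquad c(\tau)\sim\frac{\delta^2}{2\sigma^2}.\]
\end{lemma}
\pf Uniformly in $\lambda$ and $\tau$ we have $h_\tau(\eta)=\delta\eta-\frac12\lambda E[(B\wedge\tau)^2]\eta^2+O(\eta^3)$ as $\eta\downarrow0$. So $c(\tau)$ stays away from zero if $\delta$ does. If $\delta\to0$, then $\lambda\to1/EB$ and $\tau\to x_F$. Therefore $\delta^{-2}h_\tau(\delta z)\to z-\sigma^2z^2/2$ locally uniformly in $z\ge0$. These functions are concave, so their positive zeros and their maxima converge too.\prend

For a positive non-increasing function $d$ we write $D=1/d$ and
\[ K_\tau(\eta)=\eta\int_0^\tau e^{\eta v}D(v)\rho(dv),\qquad K(\tau)=K_\tau(\theta(\tau)).\]
Condition (\ref{law}) then reads $K(\tau)\ge1$. Its necessity follows from a familiar argument in deadline scheduling: if more work is due in an interval than fits into it, some deadline is missed.

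\begin{proposition}\label{nec}
If $d$ is attainable, then $K(\tau)\ge1$ for all $\tau$.
\end{proposition}
\pf Fix $\tau$ and put $\theta=\theta(\tau)$. Take a partition $0=v_0<\dots<v_n=\tau$ and let $\hat D=D(v_j)$ on $(v_{j-1},v_j]$. For $y>0$ define
\[ \Lambda_y(\eta)=\eta\int_0^\tau e^{\eta v}\big(y-\hat D(v)\big)^+\rho(dv).\]
The ratio $\Lambda_y'(\theta)/y$ is continuous in $y$ and vanishes for $y\le D(v_1)$. As $y\to\infty$ it tends to $\int_0^\tau(1+\theta v)e^{\theta v}\rho(dv)>1$. So we may fix $y>0$ with $\Lambda_y'(\theta)=y$.

Let $s_i$ and $B_i$ be the arrival epochs and service times in the stationary queue, and let $V_i(\cdot)$ be the function $V(\cdot)$ of customer $i$. For integer $x\ge1$ put
\[ Z_x=\sum_{i:\,0\le s_i\le xy}\ \int_0^{B_i\wedge\tau}{\bf 1}\{s_i+x\hat D(v)\le xy\}\,dv.\]
Suppose that all customers in this sum satisfy $V_i(v_j)\le xD(v_j)$ for $j=1,\dots,n$. Then each of them receives at least his term of $Z_x$ during $[0,xy]$, so $Z_x\le xy$. Counting the expected number of exceptions, we find for a discipline that attains $d$ that
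\begin{equation}\label{miss}
P(Z_x>xy)\le\lambda xy\sum_{j=1}^nP\big(V(v_j)>xD(v_j)\big)\le e^{-x+o(x)}.
\end{equation}

Since $\hat D$ is non-decreasing, the indicator in $Z_x$ selects an initial interval of ages. The exponential formula for Poisson processes therefore gives $\log Ee^{\eta Z_x}=x\Lambda_y(\eta)$ for all real $\eta$. So $Z_x$ is distributed as a sum of $x$ independent copies of $Z_1$. As $\Lambda_y'(\theta)=y$ and $\theta>0$, Cram\'er's theorem \cite[Theorem 2.2.3]{DZ} yields
\[ \lim_{x\to\infty}\frac1x\log P(Z_x>xy)=-\big(\theta y-\Lambda_y(\theta)\big).\]
Compare this with (\ref{miss}), drop the positive part in $\Lambda_y$, and use (\ref{hrho}):
\[ 1\le\theta y-\Lambda_y(\theta)\le\theta\int_0^\tau e^{\theta v}\hat D(v)\rho(dv).\]
As the mesh of the partition tends to zero, the right-hand side tends to $K(\tau)$.\prend

\section{Proof of Theorem \ref{region}}\label{pr1}
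In this section $d=1/D$ satisfies (\ref{law}). Fix $\eta_0>0$ with $h(\eta_0)>0$, and note that $\eta_0<\theta(\tau)$ for all $\tau$. Put
\[ y_0=1/h(\eta_0),\qquad\bar D(v)=\min\{D(v+),y_0\},\quad0\le v<x_F.\]

\begin{definition}\label{rule}
The {\em level} of a customer of age $v$ who has spent time $u$ in the system is the largest integer $n\ge0$ with $\lfloor n\bar D(v)\rfloor+\sqrt n\le u$. The discipline $\pi_d$ always serves the customer of highest level. Ties go to the earliest arrival.
\end{definition}

The level is a rounded version of the weighted delay $u/\bar D(v)$. More precisely, a customer of level $n$ satisfies
\begin{equation}\label{level}
n\bar D(v)\le u<(n+1)\bar D(v)+\sqrt{n+1}.
\end{equation}
The rounding ensures that $\pi_d$ is well defined. In a busy period no level exceeds $L^2$, and each $\lfloor n\bar D(\cdot)\rfloor$ is a right-continuous step function with finitely many steps. So the level of a customer can change only at finitely many values of $u$ and of $v$, and the server switches finitely often. Clearly $\pi_d$ is blind and work-conserving.

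We shall show that level $N$ is sustained with probability at most $e^{-N+o(N)}$. The highest level may climb slowly, through old customers, or quickly, through young ones. Each speed needs its own exponential tilt, and the next lemma extracts these tilts from (\ref{law}). Fix $q\in(0,1)$ and put $y_k=q^ky_0$. Let $I_0=[0,x_F)$ and $g_0=1$, and for $k\ge1$ let
\[ I_k=\{v\in[0,x_F):\bar D(v)\le y_k\},\qquad g_k(v)=1-\bar D(v)/y_k.\]
Then $0\le g_k\le1$ on $I_k$.

\begin{lemma}\label{tilts}
There are finite numbers $\eta_0\le\eta_1\le\eta_2\le\cdots$ such that for all $k\ge0$
\begin{equation}\label{tilt}
\int_{I_k}e^{\eta_kv}\rho(dv)\le1,\qquad\eta_k\int_{I_k}e^{\eta_kv}g_k(v)\rho(dv)\le\eta_k-\frac1{y_k}.
\end{equation}
\end{lemma}
\pf For $k=0$ this holds by the choice of $\eta_0$ and $y_0$. Let $k\ge1$. The set $I_k$ is an initial interval, with right endpoint $a_k$ say, where $a_k=0$ if it is empty. Since $y_k<y_0$, we have $\bar D=D$ almost everywhere on $I_k$. For $\tau\in(0,x_F)$ with $\tau\le a_k$, (\ref{hrho}) and (\ref{law}) give
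\[ \theta(\tau)\int_0^\tau e^{\theta(\tau)v}g_k(v)\rho(dv)=\theta(\tau)-\frac{K(\tau)}{y_k}\le\theta(\tau)-\frac1{y_k}.\]
If $0<a_k<x_F$, take $\eta_k=\theta(a_k)$. If $a_k=x_F$, take $\eta_k=\lim_{\tau\uparrow x_F}\theta(\tau)$, and obtain both inequalities from Fatou's lemma. If $a_k=0$, take $\eta_k=\max\{\eta_{k-1},1/y_k\}$. The sequence $a_k$ is non-increasing, so $\eta_k$ is non-decreasing.\prend

\begin{proposition}\label{main}
Fix $\varepsilon>0$. Let $A_N$ be the event that a given busy period under $\pi_d$ contains an interval of length $\varepsilon N$ throughout which the highest level is at least $N$. Then
\[ \limsup_{N\to\infty}\frac1N\log P(A_N)\le-1.\]
\end{proposition}
\pf Fix $q$ as above and $J\ge1$ with $y_J<\varepsilon$. Choose $C$ such that $P(L>CN)\le e^{-N}$ for large $N$, and put $\beta=y_0+\sqrt N$. Let the busy period start at time $0$. In the first three steps we consider a sample path in $A_N\cap\{L\le CN\}$.

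\medskip\noindent{\em Step 1: cutting the path into phases.}
Let $\ell(r)$ be the minimum of $N$ and the highest level at time $r$. This is a step function with $\ell(0)=0$. At each jump we redefine it as the smaller of its one-sided limits, which makes it lower semicontinuous. Since $y_J<\varepsilon$, there is a $t<L$ such that $\ell=N$ on $[t-y_JN,t]$.

Let $r_0=0$, and for $1\le k\le J$ let $r_k$ maximise $r-qy_k\ell(r)$ over $[0,t]$. Put $\ell_k=\ell(r_k)$. The optimality of $r_{k+1}$ and of $r_k$, respectively, gives
\begin{align}
r_{k+1}-r_k&\ge q^2y_k(\ell_{k+1}-\ell_k),&&0\le k<J,\label{lo}\\
r_{k+1}-r_k&\le qy_k(\ell_{k+1}-\ell_k),&&1\le k<J.\label{up}
\end{align}
Hence $\ell_k$ and $r_k$ are non-decreasing in $k$. Comparing $r_J$ with $t$ shows that $r_J\ge t-y_JN$, so $\ell_J=N$. We call $[r_k,r_{k+1})$ {\em phase} $k$. If it is not empty, then $\ell_k<N$, by (\ref{up}) or because $\ell_0=0$.

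Put $n_k=\lfloor r_k\rfloor$ and $\Delta_k=n_{k+1}-n_k\ge0$. Summing (\ref{lo}) yields
\begin{equation}\label{gain}
\sum_{k<J}\frac{\Delta_k+1}{y_k}\ge q^2N.
\end{equation}

\noindent{\em Step 2: locating the work done in a phase.}
Suppose that at a time $r$ in phase $k$ the server works on a customer with arrival epoch $s$ and age $v$. We claim that
\begin{equation}\label{window}
r_k-\ell_k\bar D(v)-\beta\le s\le r-\ell(r)\bar D(v).
\end{equation}
The upper bound follows from (\ref{level}), because this customer has level at least $\ell(r)$. The lower bound is trivial if $s\ge r_k$. Otherwise he was present at and just before $r_k$, with age at most $v$. As $\ell_k<N$, his level was at most $\ell_k$ either at $r_k$ or at times increasing to $r_k$, and (\ref{level}) gives the lower bound.

For $k\ge1$ the choice of $r_k$ implies $\ell(r)\ge\ell_k+(r-r_k)/(qy_k)$, so (\ref{window}) gives
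\begin{equation}\label{window2}
-\beta\le s-r_k+\ell_k\bar D(v)\le(r-r_k)\Big(1-\frac{\bar D(v)}{qy_k}\Big).
\end{equation}
If $v\notin I_k$, the last factor is below $1-1/q$, which forces $r-r_k\le\beta/(1-q)$. If $v\in I_k$, the right-hand side is at most $(r_{k+1}-r_k)g_k(v)$, and so $(s,v)$ lies in
\[ S_k=\big\{(s,v):v\in I_k,\ -\beta\le s-n_k+\ell_k\bar D(v)\le\Delta_kg_k(v)+2\big\}.\]
For $k=0$ we have $(s,v)\in S_0$ simply because $0\le s\le r_1$. Thus in every phase $k$ the server spends a time of at least $\Delta_k-1-\beta/(1-q)$ on pairs in $S_k$.

\medskip\noindent{\em Step 3: customers who are served in several phases.}
Consider a customer with arrival epoch $s$ and service time $b$. For $v<b$, put $w(v)=\eta_k$ if he is served at age $v$ during phase $k$ and $(s,v)\in S_k$, and put $w(v)=0$ otherwise. Lower ages are served in the same or earlier phases, and the $\eta_k$ are non-decreasing. So in the first case $\int_0^vw\le\eta_kv$. Consequently
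\[ \exp\Big(\int_0^bw\Big)=1+\int_0^bw(v)\exp\Big(\int_0^vw\Big)dv\le1+f(s,b),\]
where
\[ f(s,b)=\sum_{k<J}\eta_k\int_0^be^{\eta_kv}\,{\bf 1}\{(s,v)\in S_k\}\,dv\ \ge0.\]
Multiplying over the customers and using Step 2, we obtain
\begin{equation}\label{prod}
\prod_{i:\,s_i\ge0}\big(1+f(s_i,B_i)\big)\ge\exp\Big(\sum_{k<J}\eta_k\Big(\Delta_k-1-\frac\beta{1-q}\Big)\Big).
\end{equation}
Here the arrivals after the busy period have been included, which can only increase the product.

\medskip\noindent{\em Step 4: the union bound.}
The function $f$ depends on the path only through the integers $(n_k,\ell_k)_{1\le k\le J}$. So on $A_N\cap\{L\le CN\}$, inequality (\ref{prod}) holds for one of at most $(CN+1)^J(N+1)^J$ deterministic non-decreasing sequences that satisfy (\ref{gain}). Fix such a sequence. There is one arrival at time $0$, followed by a Poisson stream, so the product in (\ref{prod}) has expectation
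\[ \big(1+Ef(0,B)\big)\exp\Big(\lambda\int_0^\infty Ef(s,B)\,ds\Big).\]
By (\ref{tilt}) we have $Ef(0,B)\le\lambda^{-1}\sum_{k<J}\eta_k$ and
\begin{align*}
\lambda\int_0^\infty Ef(s,B)\,ds&\le\sum_{k<J}\eta_k\int_{I_k}e^{\eta_kv}\big(\Delta_kg_k(v)+\beta+2\big)\rho(dv)\\
&\le\sum_{k<J}\Big(\eta_k\Delta_k-\frac{\Delta_k}{y_k}+\eta_k(\beta+2)\Big).
\end{align*}
By Markov's inequality and (\ref{gain}), the probability of (\ref{prod}) is at most $\exp(-q^2N+O(\sqrt N))$, uniformly over the sequences. Their number is polynomial in $N$, so $\limsup N^{-1}\log P(A_N)\le-q^2$. Neither $\pi_d$ nor $A_N$ depends on $q$, and we let $q\uparrow1$.\prend

\pf[ of Theorem \ref{region}] Necessity is Proposition \ref{nec}. For sufficiency we use $\pi_d$. Fix $\tau$ and $\alpha\in(0,\frac12)$, and put $N=\lfloor(1-2\alpha)x/D(\tau)\rfloor$. For large $x$ we have $ND(\tau)+\sqrt N\le(1-\alpha)x$.

A customer with $B\ge\tau$ and $V(\tau)>x$ has an age $v<\tau$, and hence $\bar D(v)\le D(\tau)$, during his first $x$ time units in the system. During the last $\alpha x$ of them his level is at least $N$. So his busy period belongs to $A_N$, with $\varepsilon=\alpha D(\tau)$.

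Let $M$ be the number of customers in a busy period. It is the total progeny of a subcritical branching process whose offspring has an exponential moment, so all its moments are finite. By the regenerative structure and H\"older's inequality, for every $p>1$,
\[ P(B\ge\tau)P(V(\tau)>x)\le\frac{E[M{\bf 1}_{A_N}]}{EM}\le(EM^p)^{1/p}P(A_N)^{1-1/p}.\]
Proposition \ref{main} gives $dr(V(\tau))\ge(1-1/p)(1-2\alpha)d(\tau)$. Now let $p\to\infty$ and $\alpha\downarrow0$. If $\inf d>0$, the same argument applies to all customers with $V>x$, with $\sup D$ in place of $D(\tau)$. This gives $dr(V)\ge\inf d$.\prend

\section{Proofs of Theorems \ref{four} and \ref{noharm}}\label{pr2}
What remains is an analysis of the inequalities (\ref{law}). For a positive non-decreasing $D$ define
\begin{align}
G_\tau(\eta)&=D(\tau)h_\tau(\eta)+K_\tau(\eta)\nonumber\\
&=\eta D(\tau)-\eta\int_0^\tau e^{\eta v}\big(D(\tau)-D(v)\big)\rho(dv).\label{G}
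\end{align}
On $\eta\ge0$ this function is concave, and $-G_\tau''$ is non-decreasing. For $a\in(0,x_F)$, (\ref{hrho}) gives
\[ K(a)=\theta(a)D(\tau)-\theta(a)\int_0^ae^{\theta(a)v}\big(D(\tau)-D(v)\big)\rho(dv).\]
The integrand is non-negative for $v<\tau$ and non-positive for $v>\tau$. Therefore
\begin{equation}\label{GK}
G_\tau(\theta(a))\le K(a),\quad\text{with equality if $D=D(\tau)$ strictly between $a$ and $\tau$.}
\end{equation}

\begin{lemma}\label{exist}
There is a positive non-decreasing $D$ with $K(\tau)=1$ for all $\tau$.
\end{lemma}
\pf Take a grid $0=\tau_0<\tau_1<\dots<\tau_n<x_F$. Let $D=D_j$ on $(\tau_{j-1},\tau_j]$, where the $D_j$ are found successively from the linear equations $K(\tau_j)=1$. In particular $D_1=1/\theta(\tau_1)$.

Suppose that $D_1\le\dots\le D_j$. Then
\begin{equation}\label{Gj}
G_{\tau_j}(\eta)\le1,\qquad0\le\eta\le\theta(\tau_j).
\end{equation}
For $j=1$ this holds because $G_{\tau_1}(\eta)=\eta D_1$. For $j>1$ it holds because, by (\ref{GK}), the concave function $G_{\tau_j}$ equals $1$ both at $\theta(\tau_j)$ and at the larger point $\theta(\tau_{j-1})$. If $j<n$, the choice $D_{j+1}=D_j$ would thus give $K(\tau_{j+1})=G_{\tau_j}(\theta(\tau_{j+1}))\le1$. As $K(\tau_{j+1})$ is strictly increasing in $D_{j+1}$, we get $D_{j+1}\ge D_j$. By induction $D$ is non-decreasing and (\ref{Gj}) holds for all $j$. Together with (\ref{G}) and (\ref{drL}) this yields $D_j\le1/c(\tau_j)\le1/dr(L)$.

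Extend $D$ by the value $D_n$ beyond $\tau_n$, and take nested grids whose union is dense in $(0,x_F)$. By Helly's theorem a subsequence of the step functions converges pointwise to a bounded non-decreasing $D\ge0$. By dominated convergence $K=1$ at all grid points, and by continuity everywhere. Finally, $K(\tau)=1$ forces $D(\tau)>0$.\prend

\begin{lemma}\label{unique}
The function $D$ of Lemma \ref{exist} is unique and continuous, and $D(0+)=0$. For every $\tau$, the function $G_\tau$ attains its maximum $1$ at $\theta=\theta(\tau)$, and
\begin{equation}\label{volterra}
m(\tau)D(\tau)=\frac1{\theta^2}+\int_0^\tau ve^{\theta v}D(v)\rho(dv),\qquad m(\tau):=\int_0^\tau ve^{\theta v}\rho(dv).
\end{equation}
The function $d^*=1/D$ satisfies $d^*(\tau)>c(\tau)$ for all $\tau$, and $\inf d^*>dr(L)$.
\end{lemma}
\pf Let $D$ be any function as in Lemma \ref{exist}. By (\ref{GK}), $G_\tau(\theta(a))\le1$ for all $a$, with equality for $a=\tau$. The points $\theta(a)$ fill a neighbourhood of $\theta$, so by concavity $\theta$ is a global maximiser. Written out, $G_\tau(\theta)=1$ and $G_\tau'(\theta)=0$ give (\ref{volterra}), which shows that $D$ is continuous.

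Since $h_\tau(\eta)\le\eta$, the maximiser of $h_\tau$ is at least $c(\tau)\ge dr(L)$. Evaluating $G_\tau$ there gives
\[ D(\tau)c(\tau)\le1-dr(L)\int_0^\tau D(v)\rho(dv).\]
The right-hand side is smaller than $1$ and decreasing in $\tau$. Hence $d^*>c$, $\inf d^*>dr(L)$ and $D(0+)=0$.

Let $U$ be the difference of two solutions. It is continuous and $U(0+)=0$. By (\ref{volterra}), $U(\tau)$ is an average of $U$ over $(0,\tau)$ with respect to a positive density. If $|U|$ had a positive maximum on some interval $(0,\tau_1]$, this would fail at the first point where the maximum is attained. So $U=0$.\prend

The upper bound in (\ref{sandwich}) comes from the following inequality, which is preserved as $\tau$ grows.

\begin{proposition}\label{quarter}
Let $D=1/d^*$. For all $\tau$ and $0<\eta<\theta(\tau)$,
\[ D(\tau)h_\tau(\eta)>K_\tau(\eta)\big(1-K_\tau(\eta)\big).\]
\end{proposition}
\pf Fix $\tau_1$ and $\eta\in(0,\theta(\tau_1))$, and let $\tau$ run through $(0,\tau_1]$. Abbreviate $\theta=\theta(\tau)$, $m=m(\tau)$, and
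\[ T=D(\tau),\quad H=h_\tau(\eta),\quad R=K_\tau(\eta),\quad Q=1-G_\tau(\eta),\quad\Gamma=-G_\tau''(\theta).\]
We have $H>0$, and $0<R<\eta/\theta$ because $K(\tau)=1$. Since $D(0+)=0$, the function $G_\tau$ is strictly concave, so $Q>0$. We must show that
\[ Y:=TH-R(1-R)=(1-R)^2-Q\]
is positive at $\tau_1$.

A dot denotes differentiation with respect to $\rho(\tau)$, which is a continuous and strictly increasing function of $\tau$. In this variable $\theta$ is continuously differentiable by (\ref{hrho}) and the implicit function theorem, and then so is $T$, by (\ref{volterra}). We have
\[ \dot\theta=-e^{\theta\tau}/m,\qquad\dot H=-\eta e^{\eta\tau},\qquad\dot R=T\eta e^{\eta\tau}.\]
By (\ref{G}), at a fixed argument the derivatives of $G_\tau$ and $G_\tau'$ are $\dot Th_\tau$ and $\dot Th_\tau'$. Differentiate the identity $G_\tau'(\theta(\tau))=0$ and use $h_\tau'(\theta)=-\theta m$. This gives
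\[ \dot T=\frac{\Gamma e^{\theta\tau}}{\theta m^2}.\]

Two estimates are needed. Taylor's formula at $\theta$ and the monotonicity of $-G_\tau''$ give $Q\le\Gamma(\theta-\eta)^2/2$. Next, $e^{\theta v}-e^{\eta v}\ge(\theta-\eta)v\,e^{(\theta+\eta)v/2}$, so by (\ref{hrho})
\[ H=\eta\int_0^\tau\big(e^{\theta v}-e^{\eta v}\big)\rho(dv)\ge\eta(\theta-\eta)\,m\,e^{-(\theta-\eta)\tau/2}.\]
Combining these with the formula for $\dot T$, we find
\begin{equation}\label{key}
H^2\dot T\ge\Gamma(\theta-\eta)^2\,\frac\eta\theta\,\eta e^{\eta\tau}>2QR\,\eta e^{\eta\tau}.
\end{equation}

At a point where $Y\le0$, the two expressions for $Y$ give $(1-R)TH\le R(1-R)^2\le RQ$. At such a point, by (\ref{key}),
\[ H\dot Y=H^2\dot T-2(1-R)TH\,\eta e^{\eta\tau}>0.\]
Now $Y\to0$ as $\tau\downarrow0$. If $Y\le0$ at $\tau_1$, then $Y$ attains a non-positive minimum on $(0,\tau_1]$, and there $\dot Y\le0$. This is a contradiction.\prend

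\pf[ of Theorem \ref{four}] Existence, uniqueness and $d^*>c$ are contained in Lemmas \ref{exist} and \ref{unique}. As $\eta$ runs from $0$ to $\theta(\tau)$, $K_\tau(\eta)$ runs continuously from $0$ to $1$. Choosing $\eta$ with $K_\tau(\eta)=\frac12$ in Proposition \ref{quarter} gives $c(\tau)/d^*(\tau)>\frac14$.

If $d\ge d^*$ is attainable, then (\ref{law}) forces $d=d^*$ almost everywhere. As $d$ is monotone and $d^*$ is continuous, $d=d^*$. By Theorem \ref{region}, some blind discipline has $dr(V(\tau))\ge d^*(\tau)$ for all $\tau$ and $dr(V)\ge\inf d^*>dr(L)$. It attains $d(\tau)=\min\{dr(V(\tau)),2d^*(\tau)\}\ge d^*(\tau)$, so in fact $dr(V(\tau))=d^*(\tau)$.

We turn to the limits, with $\theta=\theta(\tau)$ and $D=1/d^*$. From $1=K(\tau)\le\theta D(\tau)$ we get $d^*(\tau)\le\theta$. For $0<s<1$, H\"older's inequality and (\ref{hrho}) give
\[ c(\tau)\ge h_\tau(s\theta)\ge s\theta\big(1-\rho(\tau)^{1-s}\big).\]
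Letting first $\rho(\tau)\to0$ and then $s\uparrow1$ shows that $d^*(\tau)/c(\tau)\to1$.

Now let $\rho(\tau)\to1$. For $v\le\tau$ we have $\theta^2D(v)\le\theta^2/c(v)\le\theta^2/c(\tau)$. By Lemma \ref{heavy} the last ratio is bounded, and the middle one tends to zero for each fixed $v<x_F$. Since $\theta\to0$ and $ve^{\gamma v/2}(1-F(v))$ is integrable, dominated convergence gives
\[ \theta^2\int_0^\tau ve^{\theta v}D(v)\rho(dv)\to0,\qquad m(\tau)\to\sigma^2/2.\]
By (\ref{volterra}) and Lemma \ref{heavy}, $d^*(\tau)\sim\theta^2\sigma^2/2\sim4c(\tau)$.\prend

For Theorem \ref{noharm} we compare two truncation levels. The next inequality is an equality for the parabolas $\delta\eta-\sigma^2\eta^2/2$ that arise in heavy traffic, which is why heavy traffic is the extreme case.

\begin{lemma}\label{parabola}
If $0<a<\tau<x_F$ and $c(a)\ge4c(\tau)$, then
\[ h_a(\theta(\tau))\le4\sqrt{c(a)c(\tau)}-4c(\tau).\]
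\end{lemma}
\pf Put $\theta=\theta(\tau)$ and
\[ w=\int_a^\tau e^{\theta v}\rho(dv),\qquad g=\theta\int_0^av\,\rho(dv),\qquad b=2\big(1-e^{-\theta a/2}\big).\]
By (\ref{hrho}) we have $h_a(\theta)=\theta w$ and
\begin{equation}\label{ctau}
c(\tau)\ge h_\tau(\theta/2)=\frac\theta2\int_0^\tau\big(e^{\theta v}-e^{\theta v/2}\big)\rho(dv)\ge\frac\theta4(g+bw).
\end{equation}
We claim that for every $t\ge1$
\begin{equation}\label{ca}
c(a)/t\ge\theta w-(t-1)\theta(g+bw).
\end{equation}
If $w\le t(g+bw)$, this follows from $c(a)\ge\theta w$. If $w>t(g+bw)$, Bernoulli's inequality gives
\[ g\le(1-tb)(g+bw)\le(1-b/2)^{2t}(g+bw)=e^{-t\theta a}(g+bw).\]
In that case (\ref{ca}) follows from
\[ \frac{c(a)}t\ge\frac{h_a(t\theta)}t=\theta w-\theta\int_0^a\big(e^{t\theta v}-e^{\theta v}\big)\rho(dv)\ge\theta w-(t-1)\theta e^{t\theta a}g.\]
By (\ref{ctau}) and (\ref{ca}), $h_a(\theta)\le c(a)/t+4(t-1)c(\tau)$. Take $t=\frac12\sqrt{c(a)/c(\tau)}\ge1$.\prend

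\pf[ of Theorem \ref{noharm}] Put $\varphi(\kappa)=8/\sqrt\kappa-4/\kappa$. This function is strictly decreasing on $[1,\infty)$, and it equals $1$ at $(4+2\sqrt3)^2=\kappa_0$.

Suppose that $dr(V(v))\ge c(v)$ for all $v$, and that $dr(V(\tau))\ge\kappa c(\tau)$ for some $\tau$ and $\kappa\ge4$. Since $V(\cdot)$ is non-decreasing, the discipline attains the function $d$ that equals $\max\{c(v),\kappa c(\tau)\}$ for $v\le\tau$ and $c(v)$ for $v>\tau$. Let $T=1/(\kappa c(\tau))$, and for $0<u<T$ define $a(u)\in(0,\tau)$ by $c(a(u))=1/u$. For $v\le\tau$ we have $D(v)\le T$, and $D(v)>u$ exactly when $v>a(u)$. Theorem \ref{region}, Fubini's theorem and Lemma \ref{parabola} now give
\begin{align*}
1\le K(\tau)&=\int_0^T\theta(\tau)\int_{a(u)}^\tau e^{\theta(\tau)v}\rho(dv)\,du=\int_0^Th_{a(u)}(\theta(\tau))\,du\\
&\le\int_0^T\Big(4\sqrt{c(\tau)/u}-4c(\tau)\Big)du=\varphi(\kappa).
\end{align*}
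So $\kappa\le\kappa_0$. The bound for $dr(V)$ follows from (\ref{VVt}) and (\ref{drL}).

For the converse we may assume that $1<\kappa<\kappa_0$. Let $d(v)=\max\{c(v),\kappa\,dr(L)\}$. By Theorem \ref{region} it suffices to show that $d$ satisfies (\ref{law}) when $\rho$ is close to $1$. Suppose not. Then along a sequence $\lambda\uparrow1/EB$ there are $\tau=\tau_\lambda$ with $K(\tau)<1$.

If $c(\tau)\ge\kappa\,dr(L)$, then $d=c<d^*$ on $(0,\tau]$, so that $K(\tau)>1$. Hence $c(\tau)<\kappa\,dr(L)$. By (\ref{drL}) and Lemma \ref{heavy} we have $dr(L)\to0$, and therefore $\delta=1-\rho(\tau)\to0$. Now use $e^{\theta(\tau)v}\ge1$ and $dr(L)\le c(\tau)$, and define $v_z$ by $1-\rho(v_z)=\delta z$. This gives
\[ K(\tau)\ge\frac{\theta(\tau)\delta}{c(\tau)}\int_1^{1/\delta}\min\Big\{\frac{c(\tau)}{c(v_z)},\frac1\kappa\Big\}dz.\]
By Lemma \ref{heavy} the factor in front tends to $4$, and $c(\tau)/c(v_z)\to z^{-2}$ for every $z\ge1$. Fatou's lemma yields
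\[ \liminf K(\tau)\ge4\int_1^\infty\min\{z^{-2},\kappa^{-1}\}\,dz=\varphi(\kappa)>1,\]
which contradicts $K(\tau)<1$.\prend

\section{Discussion}\label{disc}
Condition (\ref{law}) has a classical counterpart for means. Every blind discipline satisfies
\[ \int_0^\tau EV(v)\,\rho(dv)\ge\frac{\lambda E[(B\wedge\tau)^2]}{2(1-\rho(\tau))},\]
and \FB\ gives equality for all $\tau$, see Kleinrock \cite[Chapter 4]{K76} and Aalto, Ayesta and Nyberg-Oksanen \cite{AAN}. So in terms of means no blind discipline beats \FB\ for all service times. For decay rates this role passes from \FB\ to $\pi_{d^*}$. That discipline also favours young customers, but it lets an old one go first once he has waited long enough.

The position of \FIFO\ is different, as the M/M/1 queue with service rate $\mu$ shows. Take any blind discipline and put $d(\tau)=dr(V(\tau))$. We have $d(\tau)\ge dr(L)$ by (\ref{VVt}) and \cite{MN}, and $d(\tau)\le\theta(\tau)$ by (\ref{law}) applied to truncations of $d$. As $\tau\to\infty$, $\theta(\tau)$ tends to $\mu-\lambda$, and the density in (\ref{law}) converges to $\lambda e^{-\lambda v}$. By Scheff\'e's lemma,
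\[ \int_0^\infty\frac{\lambda e^{-\lambda v}}{dr(V(v))}\,dv\ge\frac1{\mu-\lambda}.\]
Under \FIFO\ all rates equal $\mu-\lambda$ and equality holds. Unlike \FB, it therefore cannot be improved for one service time without harming another. Its value of $dr(V)$ exceeds that of \FB\ by the factor $(1+\sqrt\rho)/(1-\sqrt\rho)$, which is unbounded in heavy traffic. Theorem \ref{noharm} shows to what extent the defence of \FB\ in the introduction is valid. In the heavy-traffic limit a factor $\kappa_0$ can be recovered without lowering anybody's decay rate, and the rest cannot.

Other criteria can be read off from (\ref{law}) as well. The {\em slowdown} $V(\tau)/\tau$ has decay rate $\tau\,dr(V(\tau))$. Taking $d(\tau)=\kappa/\tau$ in Theorem \ref{region} shows that a blind discipline can give the slowdown a decay rate of at least $\kappa>0$ for all $\tau$ if and only if
\[ \kappa\le\inf_\tau\theta(\tau)m(\tau)=\inf_\tau\Big(\lambda E\big[(B\wedge\tau)e^{\theta(\tau)(B\wedge\tau)}\big]-1\Big).\]

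Finally, our results concern decay rates only, defined as lower limits. They say nothing about the constants in front of the exponentials, or about mean sojourn times under $\pi_d$. The function $d^*$ depends on $\lambda$ and $F$, whereas \FB\ needs neither. We do not know whether a single discipline, the same for all $\lambda$ and $F$, improves strictly on $c(\tau)$ for all $\tau$.

\end{document}
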